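# The Exact Relaxation Threshold of an Extragradient Algorithm with Variable Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm of Guo and Sun applies in turn an average of equilibrium resolvents, an extragradient step of size $\lambda_n$ for a monotone $L$-Lipschitz mapping, a relaxation $\beta_nI+(1-\beta_n)T$ of a $\kappa$-strict pseudocontraction, and a Mann step with weight $\alpha_n$. Their weak convergence theorem requires $\beta_n\ge\kappa$. Under their other hypotheses, we prove weak convergence whenever
$$(\kappa-\beta_n)\Big(\frac1{\alpha_n}+\frac1{1-\lambda_nL}\Big)\le 1-\kappa .$$
If the parameters may vary with $n$, no point can be added to this region: one step per period outside it can cause geometric divergence in $\mathbb R^3$. We also find the exact region for unconstrained problems. On general convex sets, constant parameters enlarge the permissible value of $\kappa-\beta$ by a factor of at most $4-2\sqrt2<1.18$. For unconstrained problems with constant $\alpha,\beta,\lambda$ and $\lambda L\le(1-\alpha)/50$, the exact condition is $(\kappa-\beta)(1+1/\alpha)\le1-\kappa$.

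*Keywords.* extragradient method; strict pseudocontraction; equilibrium problem; weak convergence; counterexample.

## 1. Introduction

The extragradient method of Korpelevich [13] is often used as one stage of a longer iteration. Nadezhkina and Takahashi [16] combined it with a nonexpansive mapping, and Qin, Cho and Kang [17] treated equilibrium problems together with strict pseudocontractions. Guo and Sun [11] proved weak convergence of an inexact scheme, recalled in (2.1), for a variational inequality, a $\kappa$-strict pseudocontraction $T$ and finitely many generalized mixed equilibrium problems. They assume $\beta_n\ge\kappa$, which makes $\beta_nI+(1-\beta_n)T$ nonexpansive. The other stages of the scheme can absorb some expansion, and this paper determines how much.

The closest earlier results are the composition rules for averaged mappings [8], conically averaged mappings [2, 9] and demicontractions [7]. Put $h=\lambda L$. The classical extragradient estimate [13, 16] shows that a step $v\mapsto u$ lowers the squared distance to any solution by at least $\frac{1-h}{1+h}\|v-u\|^2$. With this constant, the composition rules lead to the sufficient condition
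$$(\kappa-\beta)\Big(\frac1\alpha+\frac{1+h}{1-h}\Big)<1-\kappa .$$
The constants in those rules are known to be optimal for abstract mappings [7, 12]. This does not locate the threshold of the algorithm. An extragradient step has additional structure, and one step that moves away from a solution does not imply divergence.

We replace $\frac{1-h}{1+h}$ by the optimal constant $1-h$ and prove convergence up to and including the resulting boundary. For every point beyond the boundary, we construct a divergent orbit with periodic parameters. We also show that the variation of the parameters matters. For unconstrained problems with a constant Mann weight and a small constant step, the exact region is strictly larger, and it contains parameters for which the iterates need not be Fejér monotone. For constant parameters on general sets, we locate the largest permissible $\kappa-\beta$ within a factor $1.18$, but we do not determine it exactly.

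Section 2 describes the algorithm and collects the lemmas. Section 3 contains the convergence theorems, the counterexamples and two corollaries.

## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. Fix $\kappa\in[0,1)$ and $L>0$. Complex spaces are regarded as real Hilbert spaces. We use standard facts on monotone operators, Minty's lemma and Opial's lemma from [4].

A mapping $G$ is *firmly nonexpansive* if $\|Gx-Gy\|^2\le\langle Gx-Gy,x-y\rangle$. A mapping $T$ is a *$\kappa$-strict pseudocontraction* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2 .$$
Expanding the left side shows that this holds exactly when $T=I-\frac2{1-\kappa}G$ with $G$ firmly nonexpansive.

A *problem* consists of a monotone $L$-Lipschitz mapping $A:C\to H$, a $\kappa$-strict pseudocontraction $T:C\to C$, and triples $(F_m,B_m,\varphi_m)$, $1\le m\le N$. Here $B_m:C\to H$ is continuous and monotone, $\varphi_m:C\to\mathbb R$ is convex and lower semicontinuous, and $F_m:C\times C\to\mathbb R$ satisfies

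(A1) $F_m(x,x)=0$;

(A2) $F_m(x,y)+F_m(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F_m(tz+(1-t)x,y)\le F_m(x,y)$;

(A4) $F_m(x,\cdot)$ is convex and lower semicontinuous.

The bifunction $G_m(x,y)=F_m(x,y)+\langle B_mx,y-x\rangle+\varphi_m(y)-\varphi_m(x)$ also satisfies (A1)–(A4). We always assume that the solution set
$$\mathcal F=\{p\in C:\ Tp=p,\ \ \langle Ap,y-p\rangle\ge0\text{ and }G_m(p,y)\ge0\text{ for all }y\in C\text{ and all }m\}$$
is nonempty. Starting from $x_1\in H$, the algorithm of [11] is
$$\begin{cases}
z_{n,m}\in C,\quad G_m(z_{n,m},z)+\frac1{r_{n,m}}\langle z-z_{n,m},z_{n,m}-x_n\rangle\ge0\quad\forall z\in C,\\
v_n=\sum_{m=1}^N\delta_{n,m}z_{n,m},\\
y_n=P_C(v_n-\lambda_nAv_n),\qquad u_n=P_C(v_n-\lambda_nAy_n),\\
s_n=\beta_nu_n+(1-\beta_n)Tu_n,\\
x_{n+1}=\alpha_nx_n+\alpha_n's_n+\alpha_n''e_n,
\end{cases}\tag{2.1}$$
where $\{e_n\}\subset C$ is bounded. We call the parameters *admissible* if

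1. $\alpha_n,\alpha_n',\alpha_n''\ge0$ have sum $1$, $0<\inf\alpha_n\le\sup\alpha_n<1$ and $\sum\alpha_n''<\infty$;
2. $\sup\beta_n<1$;
3. $\sum_m\delta_{n,m}=1$ and $\inf\delta_{n,m}>0$;
4. $\inf r_{n,m}>0$ and $0<\inf\lambda_n\le\sup\lambda_n<1/L$.

These are the hypotheses of [11] without $\beta_n\ge\kappa$. We also allow $\alpha_n''=0$ and $\beta_n\le0$.

For $\beta<1$ and $0<h<1$, put
$$k(\beta)=\frac{\kappa-\beta}{1-\beta},\qquad \rho(h)=1-h,\qquad \rho^\circ(h)=\frac{1-h^2}{1+h^2}.$$
For every $\Gamma>0$,
$$(\kappa-\beta)\Gamma\le1-\kappa\iff k(\beta)(1+\Gamma)\le1.\tag{2.2}$$
We shall often use the identity
$$\|\alpha x+(1-\alpha)s\|^2=\|x\|^2+(1-\alpha)\big(\|s\|^2-\|x\|^2-\alpha\|s-x\|^2\big),\qquad\alpha\in\mathbb R.\tag{2.3}$$

**Lemma 2.1.** [1] *For each $m$ there is a maximal monotone operator $\mathcal A_m$ whose zeros are the points $p\in C$ with $G_m(p,\cdot)\ge0$, and for which $z_{n,m}=(I+r_{n,m}\mathcal A_m)^{-1}x_n$.*

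**Lemma 2.2.** [14] *If $u_n\in C$, $u_n\rightharpoonup u$ and $Tu_n-u_n\to0$, then $Tu=u$.*

**Lemma 2.3.** [18] *If $a_n,b_n,c_n\ge0$, $a_{n+1}\le(1+b_n)a_n+c_n$ and $\sum(b_n+c_n)<\infty$, then $\{a_n\}$ converges.*

**Lemma 2.4.** [3] *A firmly nonexpansive mapping on a nonempty subset of $H$ has a firmly nonexpansive extension to $H$ with values in the closed convex hull of its original range.*

The next lemma combines the transportation formula of [5] with a standard bound for enlargements of Lipschitz operators; compare [15]. We include the short proof.

**Lemma 2.5.** *Let $V:H\to H$ be monotone and $h$-Lipschitz, with $h>0$. For $\theta\in[0,1]$ and $\bar\xi=(1-\theta)\xi+\theta\xi'$,*
$$\|V\bar\xi-(1-\theta)V\xi-\theta V\xi'\|^2\le4h\theta(1-\theta)\langle V\xi'-V\xi,\xi'-\xi\rangle .$$

*Proof.* Put $\bar V=(1-\theta)V\xi+\theta V\xi'$ and $\varepsilon=V\bar\xi-\bar V$. Averaging the monotonicity inequalities for the pairs $(z,\xi)$ and $(z,\xi')$ gives
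$$\langle Vz-\bar V,z-\bar\xi\rangle+\theta(1-\theta)\langle V\xi'-V\xi,\xi'-\xi\rangle\ge0 .$$
For $z=\bar\xi-\varepsilon/(2h)$, the first term is at most $h\|z-\bar\xi\|^2+\langle\varepsilon,z-\bar\xi\rangle=-\|\varepsilon\|^2/(4h)$. ∎

The following estimate is needed only for constant steps. Like the last-iterate analyses in [6, 10], it uses monotonicity between different iterations. For a sequence $\{a_n\}$ in $H$, write $\|a\|_M=(\sum_{n=1}^M\|a_n\|^2)^{1/2}$.

**Lemma 2.6.** *Let $V:H\to H$ be monotone and $h$-Lipschitz, with $V0=0$ and $0<h\le1/3$. Put $R=(I+2V)^{-1}$ and $Y=VR$. Given $\tau>0$ and any $x_1,\dots,x_{M+1}\in H$, set*
$$\pi_n=\frac{x_{n+1}-x_n}\tau-Yx_n,\qquad \hat d_n=V(x_n-Yx_n)-Yx_n .$$
*Then*
$$\|\hat d\|_M\le\Big(\frac12+\frac94h\Big)\|\pi\|_M+\frac{3h\|x_{M+1}\|}{\sqrt{\min\{1,\tau\}}}.$$

*Proof.* Continue the sequence by $x_{n+1}=x_n+\tau Yx_n$ for $n>M$, so that $\pi_n=0$ for these $n$. Write $\xi_n=Rx_n$ and $c_n=V\xi_n$, so that $x_n=\xi_n+2c_n$. Put
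$$j=\lceil1/\tau\rceil,\qquad P=\|\pi\|_M,\qquad E=h\|x_{M+1}\|/\sqrt\tau,\qquad\Theta=2+\tau/2 .$$
Since $\|Yx\|\le h\|x\|$ and $(j-1)\tau<1$,
$$\|c_{M+1+q}\|\le h(1+\tau h)^q\|x_{M+1}\|\le\sqrt2\,h\|x_{M+1}\|\qquad(0\le q<j).\tag{2.4}$$

For $1\le l\le j$, let $\bar c^{\,l}_n$ and $\bar\pi^l_n$ be the averages of $c$ and $\pi$ over the indices $n,\dots,n+l-1$. Put $\mu^l_n=(c_{n+l}-c_n)/(l\tau)$. Then $\|\bar\pi^l\|_M\le P$ and
$$\bar c^{\,l}_{n+1}-\bar c^{\,l}_n=\tau\mu^l_n,\qquad \frac{\xi_{n+l}-\xi_n}{l\tau}=\bar c^{\,l}_n+\bar\pi^l_n-2\mu^l_n .$$
Monotonicity gives $\sigma^l_n:=\langle\mu^l_n,\bar c^{\,l}_n+\bar\pi^l_n-2\mu^l_n\rangle\ge0$. Moreover,
$$\langle\mu^l_n,\bar c^{\,l}_n\rangle=\frac{\|\bar c^{\,l}_{n+1}\|^2-\|\bar c^{\,l}_n\|^2}{2\tau}-\frac\tau2\|\mu^l_n\|^2 .$$
Summing and using (2.4), we obtain
$$\sum_{n\le M}\sigma^l_n+\Theta\|\mu^l\|_M^2\le\sum_{n\le M}\langle\mu^l_n,\bar\pi^l_n\rangle+E^2 .$$
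This inequality has three consequences:
$$\|\mu^l\|_M\le\frac P\Theta+\frac E{\sqrt\Theta},\qquad\sum_{n\le M}\sigma_n^l\le\frac{P^2}{4\Theta}+E^2,\qquad\|\bar\pi^l-2\mu^l\|_M^2\le P^2+4E^2.\tag{2.5}$$
As $\bar c^{\,j}_n-c_n=\frac1j\sum_{l<j}l\tau\mu^l_n$, the first one yields $\|\bar c^{\,j}-c\|_M\le P/4+E/2$.

Now put $\bar\xi_n=\xi_n+(\xi_{n+j}-\xi_n)/(j\tau)$. The bounds just obtained give
$$\|\bar\xi-\xi-c\|_M\le\tfrac54P+\tfrac52E .$$
Lemma 2.5 with $\theta=1/(j\tau)$ gives
$$\|V\bar\xi_n-c_n-\mu^j_n\|^2\le4h(j\tau-1)\sigma^j_n\le4h\tau\sigma^j_n .$$
Since $\hat d_n=V(\xi_n+c_n)-c_n$, these estimates and (2.5) imply
$$\|\hat d\|_M\le\Big(\frac1\Theta+\sqrt{\frac{h\tau}\Theta}+\frac54h\Big)P+\Big(\frac1{\sqrt2}+2\sqrt{h\tau}+\frac52h\Big)E .$$
To finish, use $\frac1\Theta=\frac12-\frac\tau{4\Theta}$, $\sqrt{h\tau/\Theta}\le h+\frac\tau{4\Theta}$ and $\frac1{\sqrt2}+2\sqrt h+\frac52h\le3$. ∎

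All our counterexamples have $N=1$, $F_1=0$, $\varphi_1=0$, $\alpha_n''=0$ and a linear monotone $B_1=B$. In this case $v_n=(I+r_{n,1}B)^{-1}x_n$ whenever this point lies in $C$.

To construct $T$, fix $\beta<\kappa$ and write $k=k(\beta)$. Call a pair $(u,s)$ *attainable* if
$$\|s\|^2-\|u\|^2<k\|s-u\|^2 .$$
With $g^*=-\frac{1-k}2(s-u)$, this is equivalent to
$$\langle u,g^*\rangle>\|g^*\|^2.\tag{2.6}$$
If $G$ is firmly nonexpansive with $G0=0$ and $Gu=g^*$, then
$$T=I-\tfrac2{1-\kappa}G\quad\text{satisfies}\quad T0=0,\qquad\beta u+(1-\beta)Tu=s.\tag{2.7}$$
If $C$ is a convex cone and $G$ takes values in $-C$, then also $T(C)\subset C$.

**Lemma 2.7.** *Let $\alpha\in(0,1)$, $\rho>0$ and $\nu\in\{0,1\}$ satisfy $(\kappa-\beta)(\nu/\alpha+1/\rho)>1-\kappa$. Let $u\in\mathbb C$ tend to $1$ in such a way that $\operatorname{Im}u<0$ and $(1-|u|^2)/|1-u|^2\to\rho$. Put*
$$\epsilon=\rho|1-u|,\qquad x=1+i\epsilon,\qquad\phi=\nu\epsilon(1-\alpha)/\alpha .$$
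*For $u$ close enough to $1$, there are $\gamma>1$ and $s\in\mathbb C$ such that $(u,s)$ is attainable,*
$$\alpha x+(1-\alpha)s=\gamma e^{i\phi}x,\qquad\text{and}\qquad\pi/4<\arg(s-u)<3\pi/4 .$$

*Proof.* First define $s$ by the displayed equation with $\gamma=1$. Put $W=1+1/\rho+\nu/\alpha$, so that $kW>1$ by (2.2). Since $2\operatorname{Re}(1-u)=1-|u|^2+|1-u|^2=O(\epsilon^2)$, we have
$$1-u=i\epsilon/\rho+O(\epsilon^2),\qquad s-x=i\epsilon\nu/\alpha+O(\epsilon^2),\qquad s-u=i\epsilon W+O(\epsilon^2).$$
By (2.3),
$$|s|^2-|u|^2=\alpha|s-x|^2+(|x|^2-1)+(1-|u|^2)=(W+o(1))\epsilon^2 .$$
On the other hand, $k|s-u|^2=(kW^2+o(1))\epsilon^2$. The required strict inequalities therefore hold for small $\epsilon$. They persist when $\gamma$ is increased slightly. ∎

## 3. Main Results

We begin with the optimal constant for one extragradient step.

**Theorem 3.1.** *Let $A:C\to H$ be monotone and $L$-Lipschitz, and let $p\in C$ satisfy $\langle Ap,z-p\rangle\ge0$ for all $z\in C$. Let $h=\lambda L\in(0,1)$, $v\in C$, $y=P_C(v-\lambda Av)$ and $u=P_C(v-\lambda Ay)$. Then*
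$$\|u-p\|^2\le\|v-p\|^2-\rho(h)\|v-u\|^2.\tag{3.1}$$
*If $C=H$, then $\rho(h)$ may be replaced by $\rho^\circ(h)$. Neither constant can be increased.*

*Proof.* Put $V=\lambda A$, $a=v-y$, $q=y-u$ and $d=Vv-Vy$. Monotonicity, Lipschitz continuity and firm nonexpansiveness of $P_C$ give
$$\langle d,a\rangle\ge0,\qquad\|d\|\le h\|a\|,\qquad\langle q+d,q\rangle\le0.\tag{3.2}$$
The projection defining $y$ gives $\langle Vv,q\rangle\le\langle a,q\rangle$. The projection defining $u$, together with $\langle Vy,y-p\rangle\ge0$, then gives
$$\langle v-u,u-p\rangle\ge\langle Vy,u-p\rangle\ge-\langle Vy,q\rangle\ge-\langle a-d,q\rangle .$$
Hence
$$\|v-p\|^2-\|u-p\|^2\ge\|a+q\|^2-2\langle a-d,q\rangle.\tag{3.3}$$
With $\rho=1-h$ and $X=1+\rho^2$, direct expansion verifies the identity
$$\begin{aligned}
hX\big(h\|a+q\|^2-2\langle a-d,q\rangle\big)={}&\|d+Xq-h\rho a\|^2+\big(h^2\|a\|^2-\|d\|^2\big)\\
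&+2h\rho\langle d,a\rangle-2\rho X\langle q+d,q\rangle .
\end{aligned}$$
The right side is nonnegative by (3.2), so (3.3) implies (3.1).

If $C=H$, then $q=-d$. The right side of (3.3) equals $\|a\|^2-\|d\|^2\ge(1-h^2)\|a\|^2$, while $\|v-u\|^2=\|a-d\|^2\le(1+h^2)\|a\|^2$. This gives the constant $\rho^\circ(h)$.

For sharpness, take $H=\mathbb C\times\mathbb R$ and $p=0$, and let $\omega\downarrow0$.

*The case $C=H$.* Let $V(z,\zeta)=(ihz,0)$ and $v=(\omega,1)$. Then $u=((1-ih-h^2)\omega,1)$, so
$$\|v\|^2-\|u\|^2=\omega^2h^2(1-h^2),\qquad\|v-u\|^2=\omega^2h^2(1+h^2).$$

*The case $C=\{\zeta\ge0\}$.* Put $\chi=-2\omega-i\sqrt{h^2-5\omega^2}$ and
$$V(z,\zeta)=(i\omega z+\zeta\chi,\,-\langle\chi,z\rangle).$$
This mapping is skew, with norm $(\omega^2+|\chi|^2)^{1/2}=h$. Let $v=(z,\omega)$, where
$$z=\frac{1+\omega\chi}{1-i\omega}=1+i(1-h)\omega+O(\omega^2).$$
Then $v-Vv=(1,\,-\omega-h(1-h)\omega+O(\omega^2))$, so $y=(1,0)$. Next, $v-Vy=(z-i\omega,-\omega)$, so $u=(z-i\omega,0)$. Therefore
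$$\|v\|^2-\|u\|^2=2(1-h)\omega^2+O(\omega^3),\qquad\|v-u\|^2=2\omega^2 .$$
This proves sharpness. ∎

**Theorem 3.2.** *Let $\{x_n\}$ be generated by (2.1) with admissible parameters. Put $\rho_n=\rho(\lambda_nL)$, or $\rho_n=\rho^\circ(\lambda_nL)$ if $C=H$. If*
$$(\kappa-\beta_n)\Big(\frac1{\alpha_n}+\frac1{\rho_n}\Big)\le1-\kappa\qquad\text{for all }n,\tag{3.4}$$
*then $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

*Proof.* The particular value of $\rho_n$ is used only in Step 2. The other steps need only (3.4) and $0<\inf\rho_n\le\sup\rho_n\le1$.

*Step 1: the basic inequality.* This is the calculation behind the composition rules of [2, 7], with its remainder terms retained. Fix $p\in\mathcal F$ and put
$$f_n=x_n-v_n,\qquad b_n=v_n-u_n,\qquad w_n=s_n-x_n,\qquad g_n=s_n-u_n=f_n+b_n+w_n .$$
With $W_n=1+1/\rho_n+1/\alpha_n$, define
$$\begin{aligned}
D_n&=\|x_n-p\|^2-\|v_n-p\|^2-\|f_n\|^2=2\langle f_n,v_n-p\rangle,\\
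E_n&=\|v_n-p\|^2-\|u_n-p\|^2-\rho_n\|b_n\|^2=2\langle b_n,v_n-p\rangle-(1+\rho_n)\|b_n\|^2,\\
Q_n&=\|f_n\|^2+\rho_n\|b_n\|^2+\alpha_n\|w_n\|^2-\|g_n\|^2/W_n .
\end{aligned}$$
Expansion shows that
$$Q_n=\Big\|f_n-\frac{g_n}{W_n}\Big\|^2+\frac1{\rho_n}\Big\|\rho_nb_n-\frac{g_n}{W_n}\Big\|^2+\frac1{\alpha_n}\Big\|\alpha_nw_n-\frac{g_n}{W_n}\Big\|^2.\tag{3.5}$$
Resolvents are firmly nonexpansive and $\|\cdot\|^2$ is convex, so
$$\|f_n\|^2\le\sum_m\delta_{n,m}\|x_n-z_{n,m}\|^2\le\|x_n-p\|^2-\|v_n-p\|^2.\tag{3.6}$$
In particular, $D_n\ge0$. By (2.3), strict pseudocontractivity, (2.2) and (3.4),
$$\|s_n-p\|^2\le\|u_n-p\|^2+k(\beta_n)\|g_n\|^2\le\|u_n-p\|^2+\|g_n\|^2/W_n .$$
Put $\tilde x_n=\alpha_nx_n+(1-\alpha_n)s_n$. Another use of (2.3) gives
$$\|\tilde x_n-p\|^2\le\|x_n-p\|^2-(1-\alpha_n)(Q_n+D_n+E_n).\tag{3.7}$$

We have $x_{n+1}=\tilde x_n+\eta_n$, where $\eta_n=\alpha_n''(e_n-s_n)$. The sequence $\{\beta_n\}$ is bounded by (3.4), $T$ is Lipschitz, and $\|u_n-p\|\le\|x_n-p\|$. Thus, for some constant $K$,
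$$\|\eta_n\|\le K\alpha_n''(1+\|x_n-p\|).\tag{3.8}$$

*Step 2: $\|x_n-p\|$ converges and $Q_n,D_n,E_n\to0$.* Theorem 3.1 gives $E_n\ge0$. By (3.7), (3.8) and Lemma 2.3, $\|x_n-p\|$ converges. Then $\eta_n\to0$, so $\|\tilde x_n-p\|$ has the same limit. The claim follows from (3.7).

*Step 3: the residuals vanish.* The form (3.5) is degenerate, so it does not control the residuals by itself. It does give $f_n-\rho_nb_n\to0$. Since $\{v_n\}$ is bounded, the second expressions for $D_n$ and $E_n$ yield
$$\rho_n(1+\rho_n)\|b_n\|^2=D_n-\rho_nE_n-2\langle f_n-\rho_nb_n,v_n-p\rangle\to0 .$$
Hence $b_n\to0$, then $f_n\to0$, and then $g_n\to0$ by (3.5). It follows that $Tu_n-u_n=g_n/(1-\beta_n)\to0$. By (3.6), $x_n-z_{n,m}\to0$ for each $m$. Finally, $\|y_n-u_n\|\le\lambda_nL\|v_n-y_n\|$ gives
$$\|v_n-y_n\|\le\frac{\|b_n\|}{1-\lambda_nL}\to0 .$$

*Step 4: the weak limit.* Let $\bar x$ be a weak cluster point of $\{x_n\}$. Along the corresponding subsequence, $z_{n,m}$, $y_n$ and $u_n$ also converge weakly to $\bar x$, so $\bar x\in C$. Lemma 2.2 gives $T\bar x=\bar x$. The vectors $(x_n-z_{n,m})/r_{n,m}\in\mathcal A_mz_{n,m}$ tend to $0$, so $0\in\mathcal A_m\bar x$. For $z\in C$,
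$$\langle Az,z-y_n\rangle\ge\langle Ay_n,z-y_n\rangle\ge\Big\langle\frac{v_n-y_n}{\lambda_n}+Ay_n-Av_n,\ z-y_n\Big\rangle\to0 .$$
By Minty's lemma, $\bar x$ solves the variational inequality. Thus $\bar x\in\mathcal F$, and Opial's lemma completes the proof. ∎

The next theorem shows that condition (3.4) cannot be weakened at any point.

**Theorem 3.3.** *Let $\alpha,h\in(0,1)$ and $\beta<1$ satisfy*
$$(\kappa-\beta)\Big(\frac1\alpha+\frac1{\rho(h)}\Big)>1-\kappa.\tag{3.9}$$
*There are a problem on a half-space $C\subset\mathbb R^3$ with $N=1$ and linear $A$ and $B_1$, a starting point, and admissible periodic parameters with $\alpha_n\equiv\alpha$ and $\alpha_n''\equiv0$, such that:*

(a) *one step per period has $(\beta_n,\lambda_nL)=(\beta,h)$, and all other steps have $\beta_n>\kappa$ and $\lambda_nL<h$;*

(b) *$\|x_n\|\to\infty$ geometrically.*

*If (3.9) holds with $\rho^\circ(h)$ in place of $\rho(h)$, the same is true with $C=\mathbb R^3$.*

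*Proof.* We construct one step that increases the norm. We then restore the direction of the iterate by many small steps that lose almost nothing.

*Step 1: the expanding step.* Take $C,V,v,u$ from the appropriate example in the proof of Theorem 3.1. Set $\lambda=h/L$ and $A=V/\lambda$. By homogeneity, we may assume $\|v\|=1$.

As $\omega\to0$, we have $0\ne v-u\to0$ and $\langle v,v-u\rangle=O(\|v-u\|^2)$, so $u$ is not parallel to $v$. Choose new orthonormal coordinates $\mathbb R^3=\mathbb C\times\mathbb R$ in which $v=1$ and $u$ lie in $\mathbb C\times\{0\}$, with $\operatorname{Im}u<0$. We identify this plane with $\mathbb C$. For small $\omega$,
$$\{z\in\mathbb C\setminus\{0\}:\ 0\le\arg z\le3\pi/4\}\subset\operatorname{int}C.\tag{3.10}$$
Indeed, in the half-space case, $0$ and $u$ are boundary points, $v$ is an interior point, and $\arg u\uparrow0$.

Apply Lemma 2.7 with $\nu=1$. Fix $\omega$ so small that the lemma and (3.10) apply and $\arg x+\phi<\pi/2$. Define $T$ by (2.7), with
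$$G\xi=\frac{\max\{\langle\xi,g^*\rangle,0\}}{\langle u,g^*\rangle}\,g^* .$$
By (2.6), $G$ is the projection onto a ray multiplied by a number in $(0,1)$, so it is firmly nonexpansive. Since $s-u\in C$ by (3.10), $T$ maps $C$ into $C$. Let
$$B(z,\zeta)=(iz,K\zeta),$$
with $K\ge0$ to be chosen. Then $0\in\mathcal F$.

Write $\Phi_{\beta',\lambda',r}$ for one error-free step of (2.1) with these parameters and Mann weight $\alpha$. It is positively homogeneous. It is also jointly continuous in the point and the parameters, for $\beta'\le1$, $\lambda'\ge0$ and $r>0$.

Put $\Phi=\Phi_{\beta,\lambda,\epsilon}$. Since $(I+\epsilon B)v=x$, we have
$$\Phi(x,0)=(\gamma e^{i\phi}x,0),\qquad\gamma>1.\tag{3.11}$$
Resolvents are nonexpansive, so $\Phi$ has a Lipschitz constant $\Lambda$ independent of $K$. Choose $K$ with $\Lambda e^{-K\phi/2}<1$.

*Step 2: return along the flow of $-B$.* Put $\Delta=\frac12\min\{\phi,\arg x\}$ and
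$$\mathcal R=\{(\psi,\zeta):\ |\psi-\phi|\le\Delta,\ |\zeta|\le\eta\}.$$
For $(\psi,\zeta)\in\mathcal R$, consider the curve $e^{-\sigma B}\Phi(x,\zeta)$, $0\le\sigma\le\psi$, and denote its endpoint by $(z',\zeta')$.

This curve stays within $\Lambda\eta$ of the curve $(\gamma e^{i(\phi-\sigma)}x,0)$, which lies in $\operatorname{int}C$ by (3.10). Also $|\zeta'|\le\Lambda\eta e^{-K\phi/2}$. Hence we may fix $\eta>0$ so small that all these curves lie in a compact subset of $\operatorname{int}C$ and, throughout $\mathcal R$,
$$|z'|>|x|,\qquad|\psi+\arg(z'/x)-\phi|<\Delta,\qquad|\zeta'|<\eta.\tag{3.12}$$

*Step 3: return by steps of the algorithm.* Put $r=\psi/((1-\alpha)M)$. Uniformly in $\psi$,
$$\alpha I+(1-\alpha)(I+rB)^{-1}=I-\frac\psi MB+O(M^{-2}).$$
As $M\to\infty$, the first $M$ iterates of this linear mapping follow the curves of Step 2 uniformly. So do their images under $(I+rB)^{-1}$. For large $M$ these images lie in $C$, and the iterates therefore coincide with those of $\Phi_{1,0,r}$. Fix $M$ so large that (3.12) holds on $\mathcal R$ for their endpoint.

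By compactness and continuity, there are $\beta'\in(\kappa,1)$ and $\lambda'\in(0,\lambda)$ such that (3.12) still holds on $\mathcal R$ when
$$(z',\zeta')=\Phi_{\beta',\lambda',r}^M\,\Phi(x,\zeta).$$
The continuous mapping
$$(\psi,\zeta)\mapsto\big(\psi+\arg(z'/x),\ \zeta'|x|/|z'|\big)$$
then sends $\mathcal R$ into itself. By Brouwer's theorem it has a fixed point. At that point,
$$(z',\zeta')=\gamma'(x,\zeta),\qquad\gamma'=|z'|/|x|>1 .$$
Start from $x_1=(x,\zeta)$ and repeat these $M+1$ steps periodically. Homogeneity gives $x_{n+M+1}=\gamma'x_n\neq0$ for all $n$. ∎

We now turn to constant parameters. For unconstrained problems and small steps, the threshold becomes independent of the step size.

**Theorem 3.4.** *Let $\alpha_n\equiv\alpha\in(0,1)$ and $\lambda_n\equiv\lambda$, with $h=\lambda L\in(0,1)$.*

(a) *Suppose that $C=H$, the parameters are admissible, $h\le(1-\alpha)/50$, and*
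$$(\kappa-\beta_n)(1+1/\alpha)\le1-\kappa\qquad\text{for all }n.$$
*Then $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

(b) *If $(\kappa-\beta)\max\{1+1/\alpha,\ 1/\rho^\circ(h)\}>1-\kappa$, there is a problem with $C=H$ and $\dim H\le3$ on which (2.1), with $\beta_n\equiv\beta$ and all other parameters constant, has a geometrically divergent orbit.*

*Proof.* (a) Use the notation of the proof of Theorem 3.2, now with $\rho_n\equiv1$. Only the conclusion of Step 2 needs a new proof. Put
$$t=1-\alpha,\qquad\tau=t/\alpha,\qquad V=\lambda A,\qquad d_n=Vv_n-Vy_n .$$
Then $b_n=Vy_n$, $v_n-y_n=b_n+d_n$ and $u_n-y_n=d_n$. Monotonicity gives $\langle b_n,y_n-p\rangle\ge0$ and $\langle b_n+d_n,d_n\rangle\ge0$. Hence
$$E_n=2\langle b_n,u_n-p\rangle\ge2\langle b_n,d_n\rangle\ge-2\|d_n\|^2.\tag{3.13}$$
We show that the terms $Q_n$ compensate for this loss after summation.

Move the origin to $p$, so that $V0=0$, and let $S=(\sum_{n\le M}Q_n)^{1/2}$. By (3.5) and the Cauchy–Schwarz inequality,
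$$\|f-b\|_M\le\sqrt2\,S,\qquad\|\alpha w-b\|_M\le\sqrt{1+\alpha}\,S\le\sqrt2\,(1-t/4)S.\tag{3.14}$$
Let $R,Y,\pi_n,\hat d_n$ be as in Lemma 2.6. From $x_n=y_n+2Vy_n+d_n+(f_n-b_n)$ and the nonexpansiveness of $R$, we get
$$\|b_n-Yx_n\|\le h\big(\|d_n\|+\|f_n-b_n\|\big).$$
Since $v_n=x_n-f_n$ and $x_{n+1}-x_n=\tau\alpha w_n+\eta_n$, it follows that
$$\begin{aligned}
\|d_n-\hat d_n\|&\le h(1+h)\|d_n\|+h(2+h)\|f_n-b_n\|,\\
\|\pi_n\|&\le\|\alpha w_n-b_n\|+h\|d_n\|+h\|f_n-b_n\|+\|\eta_n\|/\tau .
\end{aligned}$$
Insert these bounds and (3.14) into Lemma 2.6. Using $h\le1/50$ and $\min\{1,\tau\}\ge t$, we find
$$(1-1.6h)\sqrt2\,\|d\|_M\le\Big(1-\frac t4+9.7h\Big)S+\sqrt2\Big(\frac{3h\|x_{M+1}\|}{\sqrt t}+\frac{\|\eta\|_M}\tau\Big).$$
As $h\le t/50$, we have $1-t/4+9.7h\le(1-1.6h)(1-t/50)$. Therefore
$$\sqrt2\,\|d\|_M\le\Big(1-\frac t{50}\Big)S+Z,\qquad Z=\frac{4.4h\|x_{M+1}\|}{\sqrt t}+\frac{2\|\eta\|_M}\tau .$$
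Young's inequality gives $Z^2\le25h^2\|x_{M+1}\|^2/t+K_1\|\eta\|_M^2$, with $K_1$ depending only on $\tau$. By convexity of the square and $h\le t/50$,
$$2t\|d\|_M^2\le t\Big(1-\frac t{50}\Big)S^2+50Z^2\le t\Big(1-\frac t{50}\Big)S^2+\frac12\|x_{M+1}\|^2+50K_1\|\eta\|_M^2.\tag{3.15}$$

On the other hand, (3.7) gives
$$\|x_{n+1}\|^2\le\|x_n\|^2-t\big(Q_n+D_n+E_n+2\|d_n\|^2\big)+2t\|d_n\|^2+2\|x_{n+1}\|\|\eta_n\|.\tag{3.16}$$
Put $X_M=\max_{n\le M+1}\|x_n\|$. Summing (3.16) and using (3.8), (3.13) and (3.15), we obtain
$$\frac12\|x_{M+1}\|^2+\frac{t^2}{50}S^2\le\|x_1\|^2+K_2(1+X_M)^2\sum_n\alpha_n''.\tag{3.17}$$
The constant $K_2$ depends neither on $M$ nor on the starting index. After discarding finitely many terms, we may assume $K_2\sum\alpha_n''\le1/8$.

Applying (3.17) at an index where the maximum is attained gives $\frac12X_M^2\le\|x_1\|^2+\frac14+\frac14X_M^2$. Hence $\{x_n\}$ is bounded. Now (3.8), (3.17) and (3.15) show that $\sum\|\eta_n\|$, $\sum Q_n$ and $\sum\|d_n\|^2$ are finite. By (3.16) and Lemma 2.3, $\|x_n-p\|$ converges, and the nonnegative terms $Q_n$, $D_n$ and $E_n+2\|d_n\|^2$ tend to $0$. Since $p\in\mathcal F$ was arbitrary, Steps 3 and 4 of the proof of Theorem 3.2 apply.

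(b) First suppose that $(\kappa-\beta)(1+1/\alpha)>1-\kappa$. We use planar rotations, the usual extremal mappings for composition rules [12]. Let $H=\mathbb C$, $\lambda Az=i\omega z$ with $\omega\in(0,h]$ small, and $Bz=iz$. The extragradient step maps $1$ to $u=1-i\omega-\omega^2$.

Apply Lemma 2.7 with $\rho=\nu=1$, take $r_{n,1}\equiv\epsilon$, and let $G$ be multiplication by $g^*/u$. By (2.6), $G$ is firmly nonexpansive. With $T$ given by (2.7), all the mappings are complex linear. Hence $x_{n+1}=\gamma e^{i\phi}x_n$.

If instead $(\kappa-\beta)/\rho^\circ(h)>1-\kappa$, repeat the construction leading to (3.11) with $C=\mathbb R^3$, $\nu=0$ and $K=0$. Then $\phi=0$ and $\Phi(x,0)=\gamma(x,0)$. By homogeneity, the orbit of $(x,0)$ diverges geometrically. ∎

Part (a) does not extend to general sets $C$, however small the step.

**Theorem 3.5.** *For $\alpha,h\in(0,1)$, put*
$$\Gamma=\frac1{1-h^2}+\frac1{2\alpha}+\sqrt{\frac1{4\alpha^2}+\frac{h^2}{(1-h^2)^2}}.$$
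*If $(\kappa-\beta)\Gamma>1-\kappa$, there is a problem in $\mathbb R^5$ on which (2.1), with all parameters constant and $(\alpha_n,\beta_n,\lambda_nL)\equiv(\alpha,\beta,h)$, has a nonconvergent orbit. Moreover,*
$$\Gamma>1+\frac1\alpha\qquad\text{and}\qquad(4-2\sqrt2)\,\Gamma\ge\frac1\alpha+\frac1{1-h}.\tag{3.18}$$

*Proof.* The number $\Gamma$ is the largest eigenvalue of
$$\mathbf M=\mathbf H^{-1}+\begin{pmatrix}1/\alpha&0\\0&0\end{pmatrix},\qquad\mathbf H=\begin{pmatrix}1&-h\\-h&1\end{pmatrix}.$$
Testing $\mathbf M$ on $(1,0)$ gives the first inequality in (3.18). The positive definite matrix $\mathbf H^{-1}$ has eigenvalue $1/(1-h)$ in the direction $(1,1)$. Testing $\mathbf M$ on $(\cos\frac\pi8,\sin\frac\pi8)$ therefore gives the second inequality, since $\cos^{-2}\frac\pi8=4-2\sqrt2$.

*Step 1: a configuration in $\mathbb C^2$.* Let $c=(c_1,c_2)$ be the positive unit eigenvector of $\mathbf M$ for $\Gamma$, and put $(b_1,b_2)=\mathbf H^{-1}c$. For small $\epsilon>0$, let $\omega=\epsilon b_1$, $h'=h-\omega$ and
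$$V_0(z,\zeta)=(i\omega z-ih'\zeta,\ -ih'z).$$
This mapping is skew-Hermitian, with norm at most $h$. Define
$$z_0=\frac{1-ih'\epsilon b_2}{1-i\omega},\qquad v=(z_0,\epsilon b_2),\qquad y=(1,0),\qquad u=(z_0-i\omega,0).$$
The vectors $v-V_0v-y$ and $v-V_0y-u$ have first coordinate $0$. Since $z_0=1+i\epsilon(b_1-hb_2)+O(\epsilon^2)$,
$$\|v\|^2-\|u\|^2=\epsilon^2(b_1^2+b_2^2-2hb_1b_2)+O(\epsilon^3)=\epsilon^2c^{\mathsf T}\mathbf H^{-1}c+O(\epsilon^3).$$

Let $f$ be the component of $\epsilon(ic_1,c_2)$ orthogonal to $v$ in the real inner product. Then $f=\epsilon(ic_1,c_2)+O(\epsilon^2)$. Put $x=v+f$ and $\phi=\epsilon c_1(1-\alpha)/\alpha$, and define $s$ by $\alpha x+(1-\alpha)s=e^{i\phi}x$. We have
$$s-x=\epsilon(ic_1/\alpha,0)+O(\epsilon^2),\qquad s-u=\epsilon(1+\Gamma)(ic_1,c_2)+O(\epsilon^2).$$
By (2.3),
$$\|s\|^2-\|u\|^2=\alpha\|s-x\|^2+\|f\|^2+\|v\|^2-\|u\|^2=\epsilon^2(1+\Gamma)+O(\epsilon^3).$$
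As $k(\beta)(1+\Gamma)>1$, we can fix $\epsilon$ so that $(u,s)$ is attainable and $0<\phi<\pi$. Since $\langle f,v\rangle=0$, there is a skew-Hermitian matrix $B_0$ with $B_0v=f$.

*Step 2: the problem.* Let $H=\mathbb C^2\times\mathbb R$. Give $x,v,s$ the last coordinate $\sigma>0$, and give $y,u$ the last coordinate $0$. For small $\sigma$, the pair $(u,s)$ remains attainable. Choose $\eta>0$ so small that $x$, $v$ and $s-u$ lie in the cone
$$C=\{(z,\zeta,\xi):\ \eta|\zeta|\le\xi\}.$$
Put $\lambda=h/L$ and
$$B(z,\zeta,\xi)=(B_0(z,\zeta),0),\qquad\lambda A(z,\zeta,\xi)=(V_0(z,\zeta),K).$$
The normal cone of $C$ at $y$ and at $u$ is $\{(0,\zeta,\xi):|\zeta|\le-\eta\xi\}$. Hence, for a large constant $K>0$,
$$P_C(v-\lambda Av)=y,\qquad P_C(v-\lambda Ay)=u .$$

Let $U_\psi$ multiply the first two coordinates by $e^{i\psi}$. Define $G0=0$ and $G(U_\psi u)=U_\psi g^*$ for all $\psi$. This mapping is firmly nonexpansive: for two points of the circle, use (2.6) in $\mathbb C^2$, and for a pair containing $0$, use (2.6) in $H$. Its values lie in $-C$. Extend it by Lemma 2.4, and define $T:C\to C$ by (2.7). Then $0\in\mathcal F$.

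The mappings $A$, $B$ and $P_C$ commute with $U_\psi$, and $TU_\psi u=U_\psi Tu$. With $r_{n,1}\equiv1$ and $x_1=x$, we therefore obtain $x_{n+1}=U_{n\phi}x$. This sequence does not converge. ∎

Theorems 3.2, 3.3 and 3.5 show how far the hypothesis $\beta_n\ge\kappa$ can be relaxed.

**Corollary 3.6.** *Let $\Omega\subset(0,1)\times(-\infty,1)\times(0,1)$ contain all triples $(\alpha,\beta,h)$ with $\beta>\kappa$. The following are equivalent:*

(a) *the algorithm (2.1) converges weakly for every problem, every starting point and all admissible parameters with $(\alpha_n,\beta_n,\lambda_nL)\in\Omega$;*

(b) *every $(\alpha,\beta,h)\in\Omega$ satisfies*
$$\kappa-\beta\le(1-\kappa)\,\frac{\alpha(1-h)}{\alpha+1-h}.$$

*Even with all parameters constant, convergence can fail as soon as $\kappa-\beta$ exceeds $4-2\sqrt2$ times this bound.*

Taking $\beta_n\equiv0$ means applying $T$ without relaxation.

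**Corollary 3.7.** *There are constants $\alpha\in(0,1)$ and $\lambda\in(0,1/L)$ for which (2.1), with $\alpha_n\equiv\alpha$, $\lambda_n\equiv\lambda$, $\beta_n\equiv0$ and the other parameters admissible, always converges weakly if and only if $\kappa<1/3$.*

*Proof.* If $\kappa<1/3$, then (3.4) holds for $\alpha$ near $1$ and small $\lambda$. If $\kappa\ge1/3$, then $\kappa(1+1/\alpha)>1-\kappa$ for every $\alpha\in(0,1)$, and Theorem 3.4(b) applies. ∎

**Remark 3.8.** The statement in [11] asks for $\alpha_n''>0$, and Theorem 3.3 adapts to this requirement. Apply it with a slightly larger weight $\hat\alpha>\alpha$ that still satisfies (3.9). Take $e_n=0$, small summable $\alpha_n''>0$, and $\alpha_n=(1-\alpha_n'')\hat\alpha\ge\alpha$. By homogeneity, the iterates are only multiplied by the products $\prod_{j<n}(1-\alpha_j'')$, which have a positive limit.

**Remark 3.9.** Suppose that $h\le(1-\alpha)/50$ and
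$$(\kappa-\beta)\Big(1+\frac1\alpha\Big)\le1-\kappa<(\kappa-\beta)\Big(\frac1\alpha+\frac1{\rho^\circ(h)}\Big).$$
With these constant parameters, the algorithm converges weakly on every unconstrained problem, although by (3.11) a step may increase the distance to a solution. By Theorem 3.3, inserting steps that satisfy the original hypotheses of [11] can destroy this convergence.

The constant $50$ has not been optimized. Some bound on $h$ is necessary, because Theorem 3.4(b) shows that the conclusion of Theorem 3.4(a) fails when $h^2>1/(1+2\alpha)$. The exact threshold for constant parameters remains open for larger steps and for general $C$.
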